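# Capacity Plateaus of First- and Second-Moment Constrained Gaussian Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the peak constraint limits the capacity of the Gaussian optical intensity channel under peak, first-moment, and second-moment constraints. The two moment budgets are held fixed, and the second-moment constraint is assumed to be active when no peak is imposed. We show that, beyond a threshold depending on the budgets, the capacity is a staircase function of the allowed peak $A$. It is exactly constant on infinitely many plateaus and increases only in windows between them. The positions of the windows grow geometrically and their widths converge. We determine the ratio, the limiting width, and the exponential order of the steps. As a consequence, the optimal input has only $\Theta(\log A)$ mass points, and the capacity loss caused by the peak has no limiting exponent.

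## I. Introduction

In visible light communication with intensity modulation and direct detection, the transmit signal is nonnegative and is limited in three ways. The light source bounds its peak, safety rules bound its first moment, and the driving circuit bounds its second moment. Ma and Wigger [1] found the high- and low-SNR asymptotics of the resulting capacity, extending results of [2]. They also determined which of the two moment constraints is active in each of these regimes.

The same question can be asked about the third constraint: for given optical and electrical power budgets, does a slightly larger peak always increase the capacity?

For bipolar inputs $X\in[-A,A]$ the answer is yes. The optimal input is finitely supported [3] and puts mass on $\pm A$, also under a power constraint [9, Prop. 1]. It has $O(A^2)$ mass points [6], and recent work gives the exact order $A^{4/3}$ when the power is unconstrained [7], [8] or proportional to $A^2$ [9]. For nonnegative inputs with fixed budgets, the structural results known to us concern discreteness and boundedness of the support; see [4], [5]. For the Poisson channel, the peak is a mass point when there is no average constraint, and examples where it is not have been reported when there is one [10].

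In this work, we show that for nonnegative inputs the answer is usually no. Suppose that the second-moment constraint is active in the absence of a peak constraint. Every finite peak then causes a strict loss of capacity, and yet for most large $A$ the optimal input stays strictly below $A$. The peak constraint is active only in a geometric sequence of windows, each asymptotically narrower than $0.8$ noise standard deviations. Each window adds exactly one mass point. The result holds for all such budgets, however large or small. We also show that no plateau occurs in the high-SNR regime of [1].

Our proofs use the zero counting of [6] and the two-stage heat flow of Li [7], [9]. Reflections were used to order the gaps of the bipolar optimizer in [8]. The main new tools are a monotone nonlinear version of Gaussian quadrature, which forces large gaps in the support, and a proof that one suitable gap determines the asymptotics of all later ones.

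## II. Channel Model

The channel output is
$$Y=X+Z,$$
where $Z$ is standard Gaussian and independent of $X$. The input satisfies
$$X\in[0,A],\qquad \mathbb E[X]\le\mathcal E,\qquad \mathbb E[X^2]\le\mathcal P, \tag{1}$$
with $A\in(0,\infty]$ and $\mathcal E,\mathcal P\in(0,\infty)$. In the notation of [1], $\mathcal E=\alpha_1A$ and $\mathcal P=\alpha_2A^2$. We fix $\mathcal E$ and $\mathcal P$, and write $\mathsf C(A)$ for the maximum of $I(X;Y)$ under (1), in nats.

The admissible input laws form a weakly compact convex set, on which mutual information is strictly concave and weakly continuous [11]. So there is a unique optimal law $\mu_A$. We denote its output density by $f_A$. By the usual Lagrange argument [3], [4], an admissible law with output density $f$ is optimal if and only if there are $\lambda_0\in\mathbb R$ and $\lambda_1,\lambda_2\ge0$ such that
$$D(\mathcal N(x,1)\|f)\le\lambda_0+\lambda_1x+\lambda_2x^2,\qquad x\in[0,A], \tag{2}$$
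with equality on the support, and with $\lambda_i=0$ if the $i$-th moment constraint is slack.

We call the peak constraint *active* at $A<\infty$ if $\mathsf C(A')<\mathsf C(A)$ for all $A'<A$. By uniqueness, this holds if and only if $A$ belongs to the support of $\mu_A$.

The following functions are needed in all proofs. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and put
$$\psi(t):=\mathbb E[(t+Z)_+]=\phi(t)+t\Phi(t).$$
With $\rho:=1-2\lambda_2$, define
$$L(y):=\log\int e^{xy-x^2/2}\,d\mu_A(x),\qquad G(x):=\mathbb E[L(x+Z)],$$
$$q(x):=\tfrac\rho2x^2-\lambda_1x-\lambda_0,\qquad g:=G-q .$$
Then $f_A=\phi e^L$, and $L'(y)$ and $L''(y)$ are the mean and variance of $X$ given $Y=y$. The divergence in (2) equals $x^2/2-G(x)$, so (2) reads
$$g\ge0\text{ on }[0,A],\qquad g=0\text{ on the support of }\mu_A. \tag{3}$$
If the support has at least three points, then (3) determines $q$ from $\mu_A$.

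**Lemma 1.** *The law $\mu_A$ is discrete, with mass points $0=x_0<x_1<\cdots$ that have no finite accumulation point. For $A=\infty$, we have $\rho>0$ and there are infinitely many mass points. As $A\to\infty$, the law $\mu_A$ converges weakly, the multipliers converge, and $g$ converges locally uniformly on $\mathbb C$, each to its counterpart for $A=\infty$.*

*Proof.* Jensen's inequality gives the lower bound in
$$y\,\mathbb E[X]-\mathcal P/2\le L(y)\le y^2/2, \tag{4}$$
so $G$ is entire. Since $G'>0$ on all of $\mathbb R$ and $\lambda_1\ge0$, we cannot have $G\equiv q$. Thus the zeros of $g$ are isolated. If $x_0>0$, a shift to the left would give a second optimizer.

Let $A=\infty$. At $x_1$ we have $\rho x_1-\lambda_1=G'(x_1)>0$, so $\rho>0$. A bounded support would make $G$ grow at most linearly, contradicting (3).

Truncating $\mu_\infty$ shows that $\mathsf C(A)\to\mathsf C(\infty)$. Compactness and uniqueness then give $\mu_A\to\mu_\infty$. By (4) and dominated convergence, $G$ converges. Finally, $q$ interpolates $G$ at three mass points that converge to three distinct limits. ∎

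Suppose that $A$ is not a mass point, as is the case for $A=\infty$. Then $xg'(x)=0$ on the support. Averaging this identity over $\mu_A$ gives
$$\lambda_1\mathcal E+2\lambda_2\mathcal P=\mathbb E\big[\operatorname{Var}(X\mid Y)\big]\le\frac{\mathcal P}{1+\mathcal P}. \tag{5}$$

## III. The Asymptotic Large-Peak Capacity

In this section, $\lambda_1$ and $\lambda_2$ are the multipliers for $A=\infty$, and we assume that
$$\lambda_2>0. \tag{6}$$
This holds whenever dropping the second-moment constraint would increase $\mathsf C(\infty)$. In particular, it holds whenever $\mathcal P\le\mathcal E^2$. Indeed, the first-moment constraint is then slack, and by (2) the two multipliers cannot both vanish.

Define
$$\theta:=\tfrac12-\lambda_2,\qquad r:=\frac{1+2\lambda_2}{1-2\lambda_2},\qquad u:=\Phi^{-1}(\theta),\qquad w:=\frac{\psi(u)}{\theta},$$
$$\beta:=\frac{\lambda_1+\psi(u)-\psi(-u)/r}{\theta},\qquad \kappa:=\lambda_1+\Big(1-\frac1r\Big)\psi(-u). \tag{7}$$

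**Theorem 1.** *Fix $\mathcal E$ and $\mathcal P$ satisfying (6). There are $\gamma>0$, an integer $n_0$, and numbers $a_n<b_n<a_{n+1}$ for $n\ge n_0$, with*
$$b_n=\gamma r^n-\frac{\beta}{r-1}+o(1),\qquad b_n-a_n\to w,$$
*such that the following holds.*

1) *If $a_n<A\le b_n$, then the peak constraint is active. Hence $\mathsf C$ is strictly increasing on $[a_n,b_n]$.*

2) *If $b_n\le A\le a_{n+1}$, then $\mu_A=\mu_{b_n}$ and $\mathsf C(A)=\mathsf C(b_n)$.*

3) *In both cases, $\mu_A$ has exactly $n+1$ mass points.*

4) *The plateau heights satisfy*
$$\mathsf C(\infty)-\mathsf C(b_n)=\exp\big(-\lambda_2b_{n+1}^2-(\kappa+o(1))\,b_{n+1}\big).$$

The windows close at the mass points of the optimal input without peak constraint.

**Theorem 2.** *Under (6), the mass points $\xi_0<\xi_1<\cdots$ of $\mu_\infty$ satisfy*
$$\xi_n=\gamma r^n-\frac\beta{r-1}+O(r^{-n}),\qquad \log\mu_\infty(\{\xi_n\})=-\lambda_2\xi_n^2-\kappa\xi_n+O(1).$$

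Both theorems are proved in Section VI. Theorem 1 immediately gives the following.

**Corollary 1.** *Under (6), as $A\to\infty$, the law $\mu_A$ has $\log A/\log r+O(1)$ mass points. The set of peaks in $(0,A]$ at which the peak constraint is active has length $(w+o(1))\log A/\log r$. Moreover,*
$$\liminf_{A\to\infty}\frac{-\log(\mathsf C(\infty)-\mathsf C(A))}{A^2}=\lambda_2,\qquad \limsup_{A\to\infty}\frac{-\log(\mathsf C(\infty)-\mathsf C(A))}{A^2}=r^2\lambda_2 .$$

## IV. The Peak Constraint at High SNR

The next result does not assume (6).

**Proposition 1.** *There is an absolute constant $K_0$ such that the peak constraint is active whenever $\mathcal E\ge K_0$ and $\mathcal P\ge K_0A$.*

*Proof.* Let $K_0\ge2$, and suppose that the largest mass point $b$ is smaller than $A$. Put $V(x):=x^2/2-q(x)$. By (5),
$$v:=V'(b)=\lambda_1+2\lambda_2b\le1/K_0 .$$
If $\lambda_2>0$, then $K_0A\le\mathcal P\le A^2$, so $\mathcal P\ge K_0^2$. Hence (5) gives $\rho\ge1/2$ in all cases. Below, $K$ denotes absolute constants.

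Since $L\le G$, at each mass point we have $f_A(x_j)\le\phi(0)e^{-V(x_j)}$. A unit interval containing $x_j$ therefore has input probability at most $e^{1/2-V(x_j)}\le e^{1/2-V(b)+b-x_j}$. Summing over unit intervals gives $f_A(b+s)\le Ke^{|s|-V(b)}$.

Consequently, the convex decreasing function
$$F(s):=L(b+s)-bs-q(b)$$
satisfies $F(s)\le K(1+s^2)$. Since $b$ is an interior minimum of $g$ with $g(b)=0$,
$$\mathbb E[F(Z)]=0,\qquad \mathbb E|F'(Z)|=v,\qquad \mathbb E[F''(Z)]\ge\rho .$$
The first identity and monotonicity give $F\ge-K$ on $(-\infty,1]$. Convexity then gives $|F'(s)|\le K(1+s^2)$ for all $s$. Integration by parts and the Cauchy–Schwarz inequality yield
$$\tfrac12\le\mathbb E[ZF'(Z)]\le\sqrt{v\,\mathbb E\big[Z^2|F'(Z)|\big]}\le K/\sqrt{K_0},$$
which is false for large $K_0$. ∎

## V. Discussion of Asymptotic Results

By (5), the ratio of the staircase satisfies $r\le1+2/\mathcal P$. The limiting width $w=\mathbb E[u+Z\mid u+Z>0]$ is below $\sqrt{2/\pi}$, because $u<0$. For example, $\lambda_2=1/4$ gives $r=3$ and $w\approx0.60$. After each late window, the peak must then be roughly tripled before any further gain is possible. The first-moment multiplier shifts the windows, but it does not enter the formulas for $r$ and $w$.

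The value of $r$ has a simple heuristic explanation. When the mass points are far apart, $L$ is close to a polygon with slopes $x_0,x_1,\dots$. By (3), its corners lie near the parabola $q$ at the points $x_1,x_2,\dots$. The chord of $q$ over $[x_k,x_{k+1}]$ thus has slope about $x_k$, which means $\theta(x_k+x_{k+1})\approx x_k$. The work in the proof is to show that the mass points do become far apart.

Both nonnegativity and the second-moment constraint matter. Bipolar inputs have no plateaus [9]. If $\mathcal P=\mathcal EA$, the second-moment constraint is redundant, and Proposition 1 shows that the channel of [2] has no plateaus for $\mathcal E\ge K_0$. The proposition also shows that the peak constraint is active in the high-SNR regime of [1], as soon as $A\ge K_0/\min\{\alpha_1,\alpha_2\}$.

Our proof gives no explicit upper bound on $n_0$. It also leaves open the case where $\lambda_2=0$ and $\mathcal E$ is small.

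## VI. Proof of Theorems 1 and 2

We assume (6) throughout. By Lemma 1, $\rho$ stays in a compact subinterval of $(0,1)$, and the multipliers stay bounded, for all large $A\le\infty$.

### A. A Monotone Quadrature

We use the variation-diminishing property [12]: if a nonzero signed measure $\sigma$ has $m$ sign changes and a finite Laplace transform, then $\int e^{sy}d\sigma(s)$ has at most $m$ real zeros, counted with multiplicity. The same bound follows for Gaussian smoothing of a function with $m$ sign changes.

For a positive measure $\sigma$, put
$$G_\sigma(x):=\mathbb E\Big[\log\int e^{s(x+Z)}d\sigma(s)\Big].$$
Applying the property twice shows that, for $\sigma\ne\sigma'$,
$$\#\{\text{real zeros of }G_\sigma-G_{\sigma'}\}\le\#\{\text{sign changes of }\sigma-\sigma'\}. \tag{8}$$
We call $G_\sigma$ an *$n$-term function* with *slopes* $s_0<\dots<s_{n-1}$ if $\sigma=\sum_je^{d_j}\delta_{s_j}$. The quadratic $q$ equals $G_{\sigma'}$ for a multiple $\sigma'$ of $\mathcal N(-\lambda_1,\rho)$. So an $n$-term function meets $q$ at most $2n$ times, with multiplicity.

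The next lemma is a nonlinear analogue of Gaussian quadrature for Chebyshev systems [13].

**Lemma 2.** *For any $z_1<\dots<z_{2n}$, exactly one $n$-term function agrees with $q$ at all $z_i$. Each slope $s_j(z)$ is increasing in each $z_i$. If $n=2j+1$, then*
$$s_j(z)\le q'\Big(\max_i\frac{z_i+z_{2n+1-i}}2\Big). \tag{9}$$

*Proof.* Uniqueness follows from (8). Let $S$ be the set of $z$ for which a solution exists.

*The set $S$ is nonempty.* Take $s_jy+d_j=q(y)+1-\frac\rho2(y-m_j)^2$, with points $m_j$ far apart. Then $G_\sigma-q$ is positive at each $m_j$. It is negative midway between them, by Jensen's inequality, and it is negative near $\pm\infty$.

*The set $S$ is open.* The derivative of $G_\sigma$ in a parameter direction $(\dot s,\dot d)\neq0$ is the Gaussian smoothing $\dot G$ of
$$\frac{\sum_j(\dot d_j+\dot s_jy)e^{s_jy+d_j}}{\sum_je^{s_jy+d_j}}. \tag{10}$$
The numerator has at most $2n-1$ real zeros, and hence so does $\dot G$. The implicit function theorem therefore applies.

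*The slopes are monotone.* The $2n$ zeros of $G_\sigma-q$ are simple, and this function is negative near $\pm\infty$. In the direction induced by $\partial/\partial z_i$, the function $\dot G$ thus vanishes at all $z_l$ with $l\ne i$, and $\dot G(z_i)=-(G_\sigma-q)'(z_i)$ has sign $(-1)^i$. These $2n-1$ zeros are simple and there are no others. It follows that $\dot G>0$ near $+\infty$, and that the numerator of (10) has $2n-1$ sign changes.

These sign changes persist when each $ye^{s_jy}$ is replaced by $(e^{(s_j+\varepsilon)y}-e^{s_jy})/\varepsilon$ with small $\varepsilon>0$. By Descartes' rule, the $2n$ resulting coefficients alternate in sign. So all $\dot s_j$ are nonzero and have the same sign. This sign is positive, because $\dot G(x)\sim\dot s_{n-1}x$ as $x\to\infty$.

*The set $S$ contains every $z$.* The map $G_\sigma\mapsto G_\sigma(\cdot-\tau)+q-q(\cdot-\tau)$ shifts the zeros by $\tau$ and the slopes by $\rho\tau$. Thus $\sum_i\partial s_j/\partial z_i=\rho$, and the slopes are Lipschitz along segments in $S$. The equation $G_\sigma(z_1)=q(z_1)$ then keeps $\max_jd_j$ bounded.

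At an endpoint of such a segment with distinct coordinates, a subsequence therefore converges to a function with at most $n$ terms that meets $q$ at $2n$ points. By (8), it has exactly $n$ terms. Since $\{z_1<\dots<z_{2n}\}$ is convex, it equals $S$.

*Proof of (9).* Let $\bar z$ be the maximum in (9), and put $z_i':=\bar z+(z_i-z_{2n+1-i})/2$. Then $z_i'\ge z_i$, and $z'$ is symmetric about $\bar z$. The map $G_\sigma\mapsto G_\sigma(2\bar z-\cdot)+q-q(2\bar z-\cdot)$ reflects the zeros about $\bar z$ and the slopes about $q'(\bar z)$. By uniqueness, the middle slope $s_j(z')$ equals $q'(\bar z)$. Monotonicity gives (9). ∎

**Lemma 3.** *For $A=\infty$ and every $j\ge0$,*
$$x_j\le\rho\max_{0\le i\le j}\frac{x_{j-i}+x_{j+1+i}}2-\lambda_1. \tag{11}$$
*Consequently, the gaps $x_{j+1}-x_j$ are unbounded.*

*Proof.* Let $n=2j+1$. For small $\eta>0$, the function $g-\eta$ has zeros $z_1<\dots<z_{2n}$ that tend to $(x_0,x_1,x_1,\dots,x_{n-1},x_{n-1},x_n)$ as $\eta\downarrow0$. Let $G_\sigma$ be the $n$-term function of Lemma 2 for these zeros.

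The function $G-\eta-G_\sigma$ has $2n$ zeros. By (8), the measure $e^{-\eta-x^2/2}\mu_\infty-\sigma$ has at least $2n$ sign changes. Hence $\mu_\infty$ has a mass point in each of the $n+1$ open intervals cut out by the slopes, and so $x_j<s_j(z)$. Applying (9) and letting $\eta\downarrow0$ gives (11).

Choose $N$ with $\rho(1+\frac1{2N})<1$. If the gaps were bounded, then $M:=\sup_jx_j/(j+N)$ would be finite and positive. But (11) gives $x_j\le\rho M(j+N+\frac12)$, and hence $M\le\rho(1+\frac1{2N})M$, a contradiction. ∎

### B. Existence of a Dominant Mass Point

Let $p_j:=\mu_A(\{x_j\})$ and $\ell_j(y):=\log p_j+x_jy-x_j^2/2$, so that $e^L=\sum_je^{\ell_j}$. Define the *centers* $m_j$ and *heights* $h_j$ by
$$\ell_j(y)-q(y)=h_j-\tfrac\rho2(y-m_j)^2,\qquad m_j=\frac{x_j+\lambda_1}\rho .$$
With $\nu:=\sum_je^{h_j}\delta_{m_j}$, we have
$$U(y):=e^{L(y)-q(y)}=\int e^{-\rho(y-m)^2/2}d\nu(m),\qquad g(x)=\tfrac\rho2+\mathbb E[\log U(x+Z)]. \tag{12}$$

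We use Sturm's theorem [14], [15, Ch. 1] in the following form. Let a solution of the heat equation be continuous on a closed rectangle and have no zero on the two lateral sides. Then its number of zeros at the final time, with multiplicity, is at most its number of sign changes at the initial time.

**Lemma 4.** *Let $A=\infty$. There is a sequence of indices $k\to\infty$ along which $h_k\to\infty$ and $x_k<m_k<x_{k+1}$. On $[0,\infty)$, the function $g$ has a simple zero at $0$, double zeros at $x_1,x_2,\dots$, and no other zeros.*

*Proof.* Suppose that $\nu(I)$ were bounded over all unit intervals $I$. By Lemma 3, (12), and Jensen's inequality, $g$ would be negative in the middle of a long enough gap between centers. So there are closed unit intervals $I$, escaping to infinity, with $\nu(I)\to\infty$.

Take such an $I$ with $\nu(I)\ge4$. Bisect it repeatedly, always keeping a half with at least half of the mass. Since $I$ contains finitely many centers, the limit point is a center $m_k$, and
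$$\nu([m_k-s,m_k+s])\ge2s,\qquad 0<s\le1. \tag{13}$$
Consider the two solutions of the heat equation
$$v_1(t,y):=(\rho t)^{-1/2}\int e^{-(y-m)^2/(2t)}d\nu(m)-e^{-\rho/2},\qquad 0<t\le1/\rho,$$
$$v_2(t,y):=\tfrac\rho2+\mathbb E[\log U(y+\sqrt tZ)],\qquad 0\le t\le1 .$$
The functions $v_1(1/\rho,\cdot)$ and $v_2(0,\cdot)$ have the same sign, and $v_2(1,\cdot)=g$.

Both solutions are positive at $y=m_k$ at all times. Indeed, (13) with $s=\min\{\sqrt t,1\}$ shows that the first term of $v_1(t,m_k)$ is at least $2e^{-1/2}>1$. In particular $U(m_k)>1$, and convexity of $L$ gives $v_2(t,m_k)\ge\log U(m_k)>0$.

Both solutions are negative at $y=-R$ at all times, for large $R$. Indeed, $v_1(t,-R)\le U(-R)-e^{-\rho/2}$ once $R^2\ge1/\rho$, and $v_2(t,-R)\le g(-R)+\rho/2$. Here $U(-R)\to0$ and $g(-R)\to-\infty$.

For small $t$, the function $v_1(t,\cdot)$ has exactly $2k+1$ sign changes in $[-R,m_k]$. It is negative away from the centers. Near a center, the other terms and their derivatives tend to zero, so there is exactly one crossing on each side.

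Applying Sturm's theorem to $v_1$ and then to $v_2$, we find that $g$ has at most $2k+1$ zeros in $[-R,m_k]$. The points $x_0,\dots,x_k$ already account for $2k+1$. Hence there are no others, and $x_{k+1}>m_k$. Since $m_k$ can be arbitrarily large, this proves the claim about the zeros.

It also follows that $m_{k+1}-m_k>(1-\rho)m_k/\rho$. If $I$ is far enough out, $m_k$ is therefore the largest center in $I$. If $\nu(I\setminus\{m_k\})\ge4$, the same argument would produce a second largest center in $I$, distinct from $m_k$, which is impossible. Thus $e^{h_k}>\nu(I)-4$, which tends to infinity. ∎

Fix $k$ and $T\in(\xi_k,\xi_{k+1})$. By Lemmas 1 and 4 and Hurwitz's theorem, for large $A$ the function $g$ has at most $2k+1$ zeros in $[0,T]$. So $\mu_A$ has at most $k+1$ mass points there. Weak convergence now shows that
$$\text{for each fixed }k,\quad x_k,\ p_k,\ m_k,\ h_k\ \text{ converge as }A\to\infty\text{ to their values for }A=\infty. \tag{14}$$

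### C. Propagation of the Gaps

In Subsections C and D, all quantities, including those in (7), are computed from $\mu_A$ and its multipliers, where $A_0\le A\le\infty$ and $A_0$ is large. The positive constants $K,c$ and the $O(\cdot)$ terms depend only on $\mathcal E$ and $\mathcal P$.

Whenever $x_{k+1}$ exists, define
$$\Delta_k:=x_{k+1}-x_k,\qquad \pi_k(y):=\Pr(X>x_k\mid Y=y),\qquad J_k(x):=\mathbb E[\pi_k(x+Z)].$$
Let $t_k$ solve $\pi_k(t_k)=1/2$, and put $u_k:=x_{k+1}-t_k$. We need four estimates.

First, the derivative of $\log\frac{\pi_k}{1-\pi_k}$ is the difference between the posterior means of $X$ on $\{X>x_k\}$ and on $\{X\le x_k\}$. It is thus at least $\Delta_k$, and so
$$|\pi_k(y)-\mathbf 1\{y>t_k\}|\le e^{-\Delta_k|y-t_k|},\qquad |J_k(x)-\Phi(x-t_k)|\le1/\Delta_k. \tag{15}$$

Second, the law of total variance gives $L''\ge\Delta_k\pi_k'$. On each side of $t_k$, the function $\pi_k$ changes by at least $1/4$ within distance $2/\Delta_k$. Using the side facing $x$, we obtain
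$$G''(x)\ge\tfrac15\Delta_k\,\phi(x-t_k)\qquad\text{if }\Delta_k\ge4. \tag{16}$$

Third, let $y\ge0$. By (4), a mass point $x_j>4y$ has posterior probability at most $p_je^{\mathcal P/2-x_j^2/4}$. Since $L'$ is increasing, it follows for all real $y$ that
$$0\le L'(y)\le x_k+4y_+\pi_k(y)+K.$$
In particular $L'(y)\le4y_++K$, a bound of the type used in [16]. Hence, for $x\ge0$,
$$x_{k+1}J_k(x)\le G'(x)\le x_k+4xJ_k(x)+K,\qquad 0\le G(x)-L(x)\le K(1+x). \tag{17}$$

Fourth, $g'(x_{k+1})\le0$, with equality if $x_{k+1}<A$. By (17), $J_k(x_{k+1})\le\rho$. So (15) gives
$$u_k\le K\qquad\text{if }\Delta_k\text{ is large enough}. \tag{18}$$

Given thresholds $x_*$ and $h_*$, call an index $k$ *dominant* if $x_{k+1}$ exists, $x_*\le x_k<m_k<x_{k+1}$, and $h_k\ge h_*$. Recall that $q'(m_k)=x_k$, and note that $\ell_k\le G=q$ at $x_{k+1}$. For dominant $k$, these facts give
$$q'(x_{k+1})-x_k\ge\sqrt{2\rho h_k},\qquad x_k<\rho x_{k+1}. \tag{19}$$

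**Lemma 5.** *There are constants $x_*$, $h_*$, and $0<\delta<(r-1)/2$ with the following property. If $k$ is dominant and $\xi:=x_{k+1}<A$, then*
$$g(\xi+s)\ge s^2/2,\qquad 0\le s\le\delta\xi. \tag{20}$$
*If moreover $x_{k+2}$ exists, then $k+1$ is dominant and $h_{k+1}\ge\delta^2\xi^2/9$.*

*Proof.* By (19), $\Delta_k\ge(1-\rho)\xi$. Since $G'(\xi)=q'(\xi)$, the bounds (15), (17), and (19) give
$$\Delta_k\Phi(u_k)\ge\tfrac{1-\rho}4\big(\sqrt{2\rho h_*}-K\big)-1=:B .$$
The function $\phi/\Phi$ is bounded below on each half-line $(-\infty,K]$. So (18) implies that $\Phi(u_k+s)-\Phi(u_k)\ge c\min\{1,s\Phi(u_k)\}$ for all $s\ge0$. Integrating (16) from $\xi$, where $g'$ vanishes, we obtain
$$g'(\xi+s)\ge\tfrac c5\min\{\Delta_k,Bs\}-s .$$
Choose $h_*$ so that $B\ge\max\{1,10/c\}$, and choose $\delta\le c(1-\rho)/10$. Then $g'(\xi+s)\ge s$ for $0\le s\le\delta\xi$, which proves (20).

Suppose that $x_{k+2}$ exists. By (20), it exceeds $(1+\delta)\xi$, so (18) gives $t_{k+1}\ge(1+\delta)\xi-K$. Also $\Phi(u_k)\ge1/\xi$, so $t_k\le\xi+\sqrt{2\log\xi}$.

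Let $y:=(1+\delta/2)\xi$, and take $x_*$ large. By (15), the posterior probability $\pi_k(y)-\pi_{k+1}(y)$ of $x_{k+1}$ is at least $1/2$. Together with (17) and (20), this gives
$$\ell_{k+1}(y)-q(y)\ge g(y)-O(\xi)\ge\delta^2\xi^2/9\ge h_* .$$
The concave parabola $\ell_{k+1}-q$ is nonpositive at $x_{k+1}$ and $x_{k+2}$. Its vertex $m_{k+1}$ therefore lies between them. ∎

By Lemma 4 and (14), after increasing $A_0$, one fixed index $k_0$ is dominant for all $A\ge A_0$. By induction, every $k\ge k_0$ for which $x_{k+1}$ exists is dominant. In particular, by (19), $x_k$ grows at least geometrically, uniformly in $A$.

### D. Locations of the Mass Points

**Lemma 6.** *There is a constant $k_1$ such that, for all $A\ge A_0$ and all $k\ge k_1$ with $x_k<A$,*
$$x_k=rx_{k-1}+\beta+O(1/x_k),\qquad \log p_k=-\lambda_2x_k^2-\kappa x_k+O(1). \tag{21}$$
*Moreover, with $\hat a:=rx_k+\beta-w$, we have $g>0$ on $(x_k,\hat a-K/x_k]$. If $x_k$ is the largest mass point, then $g(\hat a+K/x_k)<0$.*

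*Proof.* Let $k$ be large and $\xi:=x_{k+1}<A$. By Lemma 5 and (19), $q'(\xi)-x_k\ge cx_k$. Since $\rho\xi=q'(\xi)+\lambda_1$, this implies $q'(\xi)-x_k\ge c\xi$ for a smaller $c$. By (17), $J_k(\xi)\ge c$. With (15) and (18), we conclude that $u_k=O(1)$.

In particular, $t_{k-1}\le\rho\xi+O(1)$. If $x_{k+2}$ exists, then also $t_{k+1}\ge\xi/\rho-K$. By (15), for $|y-\xi|\le c\xi$ the pair $\{x_k,x_{k+1}\}$ has posterior probability at least $9/10$. At $y=t_k$, each of the two points thus has posterior probability between $2/5$ and $1/2$. Therefore
$$\ell_{k+1}(y)-\ell_k(y)=\Delta_k(y-t_k)+O(1),$$
$$L(y)=\ell_k(y)+\Delta_k(y-t_k)_++O(1)\qquad\text{for }|y-\xi|\le c\xi .$$
Outside this range the last error is $O(\xi^2+y^2)$, which is negligible against the Gaussian tail.

Now use $q(\xi)=\mathbb E[L(\xi+Z)]$, $q'(\xi)=\mathbb E[ZL(\xi+Z)]$, and $\psi(t)-t=\psi(-t)$. This gives
$$q(\xi)-\ell_k(\xi)=\Delta_k\psi(u_k)+O(1), \tag{22}$$
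$$q(\xi)-\ell_{k+1}(\xi)=\Delta_k\psi(-u_k)+O(1), \tag{23}$$
$$q'(\xi)-x_k=\Delta_k\Phi(u_k)+O(1). \tag{24}$$
Equation (23) with index $k-1$ gives the value of the parabola $\ell_k-q$ at $x_k$. So whenever $x_k<A$ and $k$ is large, we have, uniformly in $x$,
$$\ell_k(x)-q(x)=\theta(x-x_k)\Big(rx_k+\frac{\lambda_1}\theta-x\Big)-\Delta_{k-1}\psi(-u_{k-1})+O(1). \tag{25}$$
Setting $x=\xi$ and comparing with (22), we find
$$x_{k+1}=rx_k+\frac1\theta\Big(\lambda_1+\psi(u_k)-\frac{\Delta_{k-1}}{\Delta_k}\psi(-u_{k-1})\Big)+O(1/\Delta_k). \tag{26}$$
Since $\Delta_{k-1}\le x_k=O(\Delta_k)$, this first shows that $x_{k+1}=rx_k+O(1)$. The left side of (24) is then $\theta\Delta_k+O(1)$. Hence
$$u_k=u+O(1/x_k),\qquad \Delta_{k-1}/\Delta_k=1/r+O(1/x_k).$$
Substituting into (26) and (23) proves (21), with $k+1$ in place of $k$.

For the remaining claims, let $x_k<A$. Since $\Delta_{k-1}\psi(-u_{k-1})=(1-1/r)x_k\psi(-u)+O(1)$, we can rewrite (25) as
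$$\ell_k(x)-q(x)=(\hat a-x)\Big(\theta(x-x_k)-\frac{\psi(-u)}r\Big)+O(1). \tag{27}$$
For $x\ge(1+\delta)x_k$, the second factor is at least $cx_k$. As $g\ge\ell_k-q$, we get $g>0$ on $[(1+\delta)x_k,\hat a-K/x_k]$. The interval $(x_k,(1+\delta)x_k]$ is covered by (20).

Finally, suppose that $x_k$ is the largest mass point. Then $L-\ell_k=-\log\pi_{k-1}$ has slope in $[-x_k,0]$, so
$$0\le L(y)-\ell_k(y)\le\log2+x_k(t_{k-1}-y)_+ .$$
Thus $g=\ell_k-q+O(1)$ for $x\ge(1+\delta)x_k$, and (27) gives $g(\hat a+K/x_k)<0$. ∎

*Proof of Theorem 2.* Take $A=\infty$ in (21). The numbers $y_n:=\xi_n+\beta/(r-1)$ satisfy $y_{n+1}=ry_n+O(1/\xi_n)$ and tend to infinity. Hence $y_n=\gamma r^n+O(1)$ for some $\gamma>0$. The error in the recursion is then $O(r^{-n})$, and summing it gives $y_n=\gamma r^n+O(r^{-n})$. The probabilities are given by (21). ∎

### E. Distinction of Windows and Plateaus

From now on, unmarked quantities refer to $A=\infty$, and those of $\mu_A$ carry the mark $A$.

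Averaging (2) for $\mu_\infty$ over $\mu_A$ gives the second inequality in
$$\int\big(\sqrt{f_A}-\sqrt{f_\infty}\big)^2dy\le D(f_A\|f_\infty)\le\mathsf C(\infty)-\mathsf C(A). \tag{28}$$
Conversely, let $X\sim\mu_\infty$ and $X':=X\mathbf 1\{X\le\xi_n\}$. Revealing $X-X'$ to the receiver shows that $I(X;Y)\le I(X';X'+Z)+H(X-X')$. By Theorem 2,
$$\mathsf C(\infty)-\mathsf C(A)=O(\xi_{n+1}^2p_{n+1})=o(p_n)\qquad\text{uniformly in }A\ge\xi_n. \tag{29}$$

**Lemma 7.** *Suppose that $n\to\infty$, and that $A$ varies with $n$ so that $\mathsf C(\infty)-\mathsf C(A)=o(p_n)$. Then $\mu_A$ has a mass point at $\xi_n+o(1)$.*

*Proof.* Let $I_n:=[\xi_n+K,\xi_n+K+3]$, where $K$ is so large that $t_{n-1}\le\xi_n+K-1$. By (15), uniformly on $I_n$, we have $L-\ell_n\to0$ and $f_\infty\ge cp_n$. By (28), the functions $L_A-\ell_n$, translated to a fixed interval, tend to zero in measure.

These functions are convex. They and their derivatives therefore tend to zero uniformly on the middle third of $I_n$. By the mean value theorem, there is a point $y$ with $L_A'(y)=\xi_n+o(1)$ and $L_A''(y)=o(1)$. These are the mean and variance of a law carried by the mass points of $\mu_A$. ∎

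By (29) and Lemma 7, $\mu_A$ has a mass point at $\xi_n+o(1)$, uniformly in $A\ge\xi_n$. We claim that its index is $n$:
$$x_n^A=\xi_n+o(1)\qquad\text{uniformly in }A\ge\xi_n. \tag{30}$$
For one fixed large $n$ and all large $A$, the bound $|x_n^A-\xi_n|<1$ follows from (14). Suppose that it holds for $n$, and let $A\ge\xi_{n+1}$. If $x_{n+2}^A$ exists, then (19) and (21) give
$$x^A_{n+2}>\frac{r_A\xi_n-O(1)}{\rho_A}>\xi_{n+1}+1,$$
because $r_A/\rho_A\to r/\rho>r$. The mass point near $\xi_{n+1}$ must therefore be $x^A_{n+1}$. This proves (30) by induction.

Suppose in addition that $x_n^A<A$. Comparing (21) for $\mu_A$ and $\mu_\infty$, and using (30) for $n$ and $n-1$, gives $(r_A-r)\xi_{n-1}\to0$. The point $\hat a$ of Lemma 6 thus satisfies
$$r_Ax_n^A+\beta_A-w_A=\xi_{n+1}-w+o(1). \tag{31}$$

*The plateaus.* Let $A_n:=(\xi_n+\xi_{n+1})/2$, with $n$ large. By (30), (31), and Lemma 6, $g_{A_n}>0$ on $(x_n^{A_n},A_n]$. So $x_n^{A_n}$ is the largest mass point of $\mu_{A_n}$. Define
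$$b_n:=x_n^{A_n},\qquad a_{n+1}:=\max\{a:\ g_{A_n}\ge0\text{ on }[0,a]\}.$$
Then $b_n=\xi_n+o(1)$, and Lemma 6 gives $a_{n+1}=\xi_{n+1}-w+o(1)$. With Theorem 2, these are the asserted asymptotics.

Since (3) is sufficient for optimality, $\mu_A=\mu_{A_n}$ for all $A\in[b_n,a_{n+1}]$. This proves 2), and it proves 3) on the plateaus.

*The windows.* Let $a_n<A\le b_n$. By (30), $x^A_{n-1}=\xi_{n-1}+o(1)$. If this were the largest mass point, then $\mu_A$ would be admissible for the peak $A_{n-1}$. It would thus equal $\mu_{A_{n-1}}$ and have the same function $g$. Then (3) would contradict $A>a_n$.

So $x_n^A$ exists. By Lemma 6 and (31), it is at least $\xi_n-w-o(1)$. By (19), there is no room for a further mass point in $[0,A]$. Thus $\mu_A$ has exactly $n+1$ mass points.

Suppose that $x_n^A<A$. Then Lemma 6 gives $g_A\ge0$ on $[0,r_Ax_n^A-O(1)]$, and this interval contains $[0,A_n]$. Hence $\mu_A=\mu_{A_n}$, whose largest mass point is $b_n\ge A$. This is a contradiction. So $x_n^A=A$, which proves 1) and completes 3).

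*The heights.* We have $\mathsf C(b_n)=\mathsf C(A_n)$, and $\mu_{A_n}$ has no mass point near $\xi_{n+1}$. Lemma 7, applied along subsequences, and (29) therefore give
$$c\,p_{n+1}\le\mathsf C(\infty)-\mathsf C(b_n)\le K\xi_{n+1}^2p_{n+1}.$$
Together with Theorem 2 and $b_{n+1}=\xi_{n+1}+o(1)$, this proves 4) and completes the proof of Theorem 1. ∎
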